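# How Many Alternatives Make a Scoring Rule Unpredictable from Sampled Votes?

Claude

*Autonomous unpublished manuscript*

## Abstract

A pollster sees $k$ of $n$ ranked votes over $m$ alternatives and applies a positional scoring rule to them, hoping to recover the ranking that a target scoring rule produces on all the votes. Micha and Shah showed that if $m\ge7$ and the target is neither plurality nor veto, then in some elections every sample fails, provided that $n-k$ is odd.

We remove the parity condition when $m\ge C(1+\log_w\kappa)$. Here $C$ is an absolute constant, $w\ge2$ counts the positions whose target score differs from the most common score, and $\kappa$ is the smaller of $k$ and the least non-divisor of $n-k$. In particular, $O(\log\log n)$ alternatives suffice for each $k<n$. The bound is optimal up to a constant factor for integer scores whose range is polynomial in $w$, which covers Borda count and $\ell$-approval. For plurality and veto, we prove the conjectured $O(1/m)$ bound on worst-case accuracy under uniform sampling, for every $k<n$.

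## 1 Introduction

A poll is useful only if part of an electorate can stand in for the whole. When an election is close, a random sample will often give the wrong answer. One might still expect that *some* sample of the given size gives the right answer, especially if the pollster is free to choose how to score the sampled votes.

Micha and Shah [2020] showed that this expectation is false. In their model, a positional scoring rule $f_1$ is applied to $n$ votes, and a second positional scoring rule $f_2$ must recover the resulting ranking from $k$ of them. Their main theorem gives elections in which no sample succeeds. It covers every $f_1$ whose second and second-to-last scores differ, and it needs $m\ge7$ alternatives. A companion theorem, for $m\ge5$ and $n\ge4$, covers the remaining rules other than plurality and veto.

Both theorems assume that $n-k$ is odd, and the proof of the main theorem depends on this: it shows that votes can be left out only in cancelling pairs. Half of all sample sizes are therefore unaccounted for. *Is the impossibility an accident of parity?* If it is not, how many alternatives are needed before it applies to every sample size, and how does that number depend on the rule?

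### Our Results

Our answer uses two parameters. The *width* $w$ of a scoring rule is the number of positions whose score differs from its most common score. Plurality and veto have width one, and every other rule has width at least two. The second parameter is
$$\kappa(n,k)=\min\{k,\ \mathrm{snd}(n-k)\},$$
where $\mathrm{snd}(d)$ is the smallest positive integer that does not divide $d$. We always have $\kappa(n,k)=O(\log n)$.

Our main result (Theorem 1) applies to every rule of width $w\ge2$. If $m\ge C(1+\log_w\kappa(n,k))$, for a large absolute constant $C$, then there is one profile on which all samples of size $k$ fail under all scoring rules. No parity assumption is made. When $n-k$ is odd, $m\ge5$ suffices, so the theorem contains both results of Micha and Shah.

Theorem 2 is a converse. If the scores are integers with range $R$ and $\kappa(n,k)>(17wR)^{3m}$, then every profile has a sample on which the rule predicts itself correctly. Thus there is no fixed $m$ for which the parity assumption could simply be deleted.

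When $R$ is polynomial in $w$, the two theorems place the transition at $\kappa=w^{\Theta(m)}$. For such rules, with $m$ large and $n\to\infty$, the fraction of sample sizes that permit positive accuracy is $\exp(-w^{\Theta(m)})$, whereas parity alone bounds it by $1/2$ (Corollary 1). The number of alternatives needed to defeat every $k<n$ is $\Theta(\log\log n)$ for 2-approval and $\Theta(\log\log n/\log\log\log n)$ for Borda count.

Finally, Micha and Shah proved that plurality and veto have worst-case predictability $\Theta(1/m)$ when $k=n-1$ and $n$ is large. They conjectured that the bound $O(1/m)$ persists for $k=n-o(n)$. We prove the bound $4/m$ for all $k<n$ (Theorem 3).

### Related Work

The closest work is that of Micha and Shah [2020], and we know of no later improvement of their impossibility theorems. We use their model and three of their ideas. Our profile for odd $n-k$ is theirs with a more economical choice of positions. Lemma 1 lists alternatives against the true outcome, as in their Theorem 3. Our Theorem 3 starts from the staircase of vote counts in their Theorem 4.

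Dey and Bhattacharyya [2015] obtain positive results for winner prediction by assuming a large margin of victory. Iceland, Kahng, and Saber [2024] study sampling for ranked choice voting, and Kehne [2026] studies it for proportional committees. Halpern et al. [2026] show that a profile need not contain a small subprofile that represents it proportionally, which is a different requirement from preserving its outcome.

Our techniques have antecedents in extremal combinatorics. The smallest non-divisor governs the size of uniform hypergraphs with positive discrepancy (Alon et al. 1987; see also the recent preprint arXiv:2612.28495). For that problem, Cherkashin and Petrov [2019] encode a non-divisor through its digits, using sets that are forced to behave alike. We follow the same plan. Håstad [1994] and Alon and Vũ [1997] use Hadamard matrices to obtain small linear systems with very large solutions, and we claim no novelty for that phenomenon. The task here is to realize such a system with exactly $n$ rankings, with as few as two positions of exceptional score, and against all predictors at once. Our converse uses the Steinitz lemma in the manner of Alon and Berman [1986] and Eisenbrand, Hunkenschröder, and Klein [2018].

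## 2 Preliminaries

Write $[j]=\{1,\dots,j\}$. A *profile* $\vec\sigma_n=(\sigma_1,\dots,\sigma_n)$ lists the rankings of $n$ voters over $m$ alternatives, and $\sigma_i(a)$ is the position of alternative $a$ in vote $i$. A *sample* $\vec\pi_k$ consists of the votes of $k$ distinct voters.

A *scoring vector* is a non-increasing, non-constant $\vec s\in\mathbb R^m$. It gives $a$ the score $\mathrm{sc}_{\vec s}(a,\vec\sigma_n)=\sum_i s_{\sigma_i(a)}$. The rule $f_{\vec s}$ outputs all rankings along which the score is non-increasing, and $\mathcal F$ is the family of these rules.

The *width* of $f_{\vec s}$ is $m$ minus the largest multiplicity of an entry of $\vec s$. Borda count has width $m-1$, and $\ell$-approval has width $\min\{\ell,m-\ell\}$. The only rules of width one are plurality and veto. We define $\kappa(n,k)$ as above for all $0\le k<n$.

We use two classical facts. The first is Chebyshev's estimate: for $x\ge2$, the least common multiple $\Lambda(x)$ of the positive integers up to $x$ is $\exp(\Theta(x))$. The second is the following.

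**Steinitz Lemma** (Grinberg and Sevast'yanov 1980). *Fix any norm on $\mathbb R^\mu$. A finite family of vectors of norm at most $\Delta$ that sums to zero can be ordered so that every partial sum has norm at most $\mu\Delta$.*

## 3 Worst-Case Predictability

Following Micha and Shah, let $\mathrm{acc}(f_1,f_2,\vec\sigma_n)$ be the probability that $f_2(\vec\pi_k)\subseteq f_1(\vec\sigma_n)$ when the $k$ voters are chosen uniformly at random. Let $\mathrm{acc}(f_1,f_2)$ be its minimum over profiles, and let $\mathrm{acc}(f_1)=\sup_{f_2\in\mathcal F}\mathrm{acc}(f_1,f_2)$.

Throughout, $\vec r$ is the scoring vector of the target $f_1$. The inclusion $f_{\vec s}(\vec\pi_k)\subseteq f_{\vec r}(\vec\sigma_n)$ holds exactly when, for all alternatives $a,b$,
$$\mathrm{sc}_{\vec r}(a,\vec\sigma_n)>\mathrm{sc}_{\vec r}(b,\vec\sigma_n)\ \Longrightarrow\ \mathrm{sc}_{\vec s}(a,\vec\pi_k)>\mathrm{sc}_{\vec s}(b,\vec\pi_k).\tag{1}$$
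Call a sample *successful* if (1) holds for at least one scoring vector $\vec s$.

### Predicting a Rule of Width at Least Two

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $f_1\in\mathcal F$ have width $w\ge2$, let $n\ge2$, and let $k\in[n-1]$. Suppose that either*

*(a) $n-k$ is odd and $m\ge5$, or*

*(b) $m\ge C\,(1+\log_w\kappa(n,k))$.*

*Then some profile of $n$ votes has no successful sample of size $k$. In particular, $\mathrm{acc}(f_1)=0$.*

The conclusion applies to every sampling distribution, even if the predictor chooses its scoring vector after seeing the sample.

*Proof of part (a).* For a pair of positions $I=\{i,j\}$, write $s(I)=|s_i-s_j|$. If $r_2>r_{m-1}$, take $I=\{1,m\}$ and $I'=\{2,m-1\}$. Otherwise $w\ge2$ forces $r_1>r_2=\dots=r_{m-1}>r_m$, and we take $I=\{1,2\}$ and $I'=\{m-1,m\}$.

In both cases $I$, $I'$ and $\{3\}$ are disjoint, and $r(I),r(I')>0$. Moreover, $r_3$ lies weakly between the two scores of each pair. Hence there are pairs $J\subset I\cup\{3\}$ and $J'\subset I'\cup\{3\}$ with $r(J)<r(I)$ and $r(J')<r(I')$. Place four alternatives as follows, and fill the other positions arbitrarily.

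| Number of votes | $a$ and $b$ | $a'$ and $b'$ |
|---|---|---|
| $\lfloor (n-1)/2\rfloor$ | $a\succ b$ at $I$ | $b'\succ a'$ at $I'$ |
| $\lfloor (n-1)/2\rfloor$ | $b\succ a$ at $I$ | $a'\succ b'$ at $I'$ |
| 1, if $n$ is odd | $a\succ b$ at $I$ | $a'\succ b'$ at $I'$ |
| 1, if $n$ is even | $a\succ b$ at $I$ | $b'\succ a'$ at $J'$ |
| 1, if $n$ is even | $b\succ a$ at $J$ | $a'\succ b'$ at $I'$ |

Under $\vec r$, $a$ strictly beats $b$ and $a'$ strictly beats $b'$. Suppose that a sample satisfies (1) for $\vec s$, and has $x$ votes from the first row and $y$ from the second. Call the votes of the last three rows exceptional. Let $\varepsilon\in\{0,1\}$ indicate whether the sample contains the exceptional vote with $a\succ b$, and define $\varepsilon'$ likewise for $a'\succ b'$.

The lead of $a$ over $b$ in the sample is at most $s(I)(x-y+\varepsilon)$, so $x-y+\varepsilon\ge1$. Similarly, $y-x+\varepsilon'\ge1$. Thus $\varepsilon=\varepsilon'=1$ and $x=y$. The number of omitted votes is then even, a contradiction. □

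Part (b) needs three lemmas. The first replaces rankings by a simpler kind of election.

An *issue* is a partition of the voters into labelled, possibly empty, sets called *options*. A *referendum* is a list of issues. A set $S$ of voters is *faithful* if $|P\cap S|>|Q\cap S|$ whenever $P,Q$ are options of the same issue with $|P|>|Q|$. A *block* is a set of at least two positions on which $\vec r$ is constant except at one position, where it takes a different value.

**Lemma 1.** *Suppose that the issues of a referendum are assigned pairwise disjoint blocks, and that each block has at least as many positions as its issue has options. Then there is a profile on the same voters in which every successful sample comes from a faithful set.*

*Proof.* Consider an issue with a block of size $\ell$. Add empty options until there are $\ell$, and number them so that $|P_1|\le\dots\le|P_\ell|$. Reserve alternatives $c_1,\dots,c_\ell$ for this block. Since $\vec r$ is monotone, the exceptional position $p_0$ is first or last in the block.

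Suppose it is first, so that the block is $p_0<p_1<\dots<p_{\ell-1}$. A voter in $P_i$ puts $c_i$ at $p_0$, and puts the other reserved alternatives at $p_1,\dots,p_{\ell-1}$ in increasing order of index. If $|P_j|>|P_i|$, then $j>i$, and $c_j$ strictly beats $c_i$ under $\vec r$.

Now suppose also that $|P_j\cap S|\le|P_i\cap S|$, and fix any $\vec s$. Match each voter of $P_j\cap S$ with a different voter of $P_i\cap S$. A matched pair gives $s_{p_0}+s_{p_i}$ points to $c_i$ and $s_{p_0}+s_{p_{j-1}}$ points to $c_j$. The first amount is at least the second, because $i\le j-1$. Every unmatched voter of $S$ ranks $c_i$ above $c_j$. So $c_j$ does not beat $c_i$ in the sample, and (1) fails.

If $p_0$ is last, number the block as $p_0>p_1>\dots>p_{\ell-1}$ and use the same placement. All score inequalities above are reversed, so (1) fails for the ordered pair $(c_i,c_j)$. We do this for every issue and fill the remaining positions arbitrarily. □

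The second lemma encodes an integer in a linear system that can be spread over few issues. In Lemmas 2 and 3, $p$ and $\lambda$ are positive integers, and
$$t=2^p-1,\qquad T=t\lambda,\qquad B=(t+3)/2\ \ge 2 .$$

**Lemma 2.** *For every integer $v$ with $0\le v\le2B^{T+1}$, there is a system of $2T+1$ homogeneous linear equations, in one input variable $u$ and $2T+1$ internal variables, such that:*

1. *The solutions are the multiples of one nonnegative integer vector. This vector has $u=1$, and its internal coordinates sum to $v$.*
2. *Internal variables have coefficients in $\{0,\pm1\}$, and $u$ has integer coefficients of absolute value at most $2B$.*
3. *The equations form $2\lambda+1$ groups of at most $t$ equations each, and each internal variable occurs in at most three groups.*

*Proof.* Identify $[t]$ with the nonzero vectors of $\mathbb F_2^p$. Let $M$ be the $t\times t$ zero-one matrix of their inner products, and let $G_{ij}=2M_{ij}-1$. Put $h=2^{p-1}=B-1$. The matrix $M$ is symmetric, every column has $h$ ones, and two distinct columns have $h/2$ ones in common. Hence $GM$ is $h$ times the identity.

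The internal variables are $z_1,\dots,z_{T+1}$ and $y_1,\dots,y_T$. For $0\le\ell<\lambda$, let $z^{(\ell)}=(z_{\ell t+1},\dots,z_{\ell t+t})$, and define $y^{(\ell)}$ likewise. Given digits $\theta_0,\dots,\theta_T\in\{0,\dots,2B\}$, the first group is the single equation $z_1=\theta_0u$. For each $\ell$ we add the group
$$y^{(\ell)}=Mz^{(\ell)}$$
and the group
$$z_{\ell t+i+1}=z_{\ell t+i}+(Gy^{(\ell)})_i+\theta_{\ell t+i}\,u\qquad(i\in[t]).$$
Properties 2 and 3 are immediate. Given $y^{(\ell)}=Mz^{(\ell)}$, the last equations are equivalent to $z_{i+1}=Bz_i+\theta_iu$ for $i\in[T]$. So each value of $u$ determines a unique solution, which is nonnegative and integral when $u=1$.

The internal variables sum to
$$B\sum_{i=1}^Tz_i+z_{T+1}=u\sum_{i=0}^T\theta_i\gamma_i,\qquad\text{where }\gamma_T=1\text{ and }\gamma_{i-1}=B+B\gamma_i .$$
We have $\gamma_0\ge B^T$ and $\gamma_{i-1}\le2B\gamma_i$. Divide $v$ by $\gamma_0$, divide the remainder by $\gamma_1$, and so on. Every quotient is at most $2B$, and the last remainder is zero. Take these quotients as the digits. □

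Call an ordered pair $(P,Q)$ of options of one issue *tight* if $|P|=|Q|+1$. Given a list of tight pairs, call a set $D$ of voters *removable* if
$$|P\cap D|\le|Q\cap D|\quad\text{for every listed pair }(P,Q).$$
The complement of a faithful set is removable. Two voters have the same *type* if they lie in the same option of every issue.

**Lemma 3.** *There is an absolute constant $K\ge1$ with the following property. If $0\le k<n$ and $\kappa(n,k)\le B^T$, then there are a referendum on $n$ voters and a list of tight pairs such that:*

1. *There are at most $t+1$ issues. The first two have at most $KT$ options each, and the others have at most $K\lambda$ each.*
2. *The number of types plus the number of listed pairs is at most $KT$.*
3. *No set of $n-k$ voters is removable.*

*Proof.* Write $\kappa=\kappa(n,k)$ and $U=B(\lambda+1)$. Then $U\le4T$ and $U\le B^{T+1}$. We build a referendum from integers
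$$\alpha_1,\alpha_2\in[U,\,2U+\kappa],\qquad g\ge0,\qquad 0\le\rho\le7,$$
which we choose at the end.

**Voters.** Apply Lemma 2 twice, on disjoint sets of variables, with $v=\alpha_1-U$ and $v=\alpha_2-U$. This is allowed because $U+\kappa\le2B^{T+1}$. Call the inputs $u_1$ and $u_2$, and fix the solution with $u_1=g$ and $u_2=1$.

A *slot* of a variable is a set of new voters whose size is the value of that variable. Give each internal variable 8 slots and each input $8U$ slots. Together the slots contain $8(\alpha_1g+\alpha_2)$ voters. For each variable, designate one slot as *upper*, one as *lower*, and the rest as *middle*. All further voters are called *anchors*.

**Issues.** There are $t+1$ issues, whose options are created in five steps.

1. In issue 1, make each slot an option, adding two new anchors to an upper slot, one to a middle slot, and none to a lower slot. For each variable, list all pairs of its options of the forms (upper, middle) and (middle, lower).

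2. In issue 2, list for each variable the pair of options (lower slot plus one new anchor, upper slot).

3. Replace each equation by two opposite inequalities, each written with nonnegative coefficients on both sides and no variable on both sides. Each group of equations then gives two *batches* of at most $t$ inequalities. Reserve for each batch one middle slot of every internal variable in it, and $2B$ middle slots of the input of its system.

   No slot needs to be reserved twice. An internal variable has six middle slots and occurs in at most six batches, and an input has $8U-2\ge2B(4\lambda+2)$ middle slots.

   For the $j$-th inequality of a batch, let $X$ and $Y$ be unions of that batch's reserved slots that represent its smaller and larger sides. A coefficient $\theta$ of the input is represented by $\theta$ slots. The fixed solution satisfies the inequality with equality, so $|X|=|Y|$. In issue $j+1$, list the pair of options ($X$ plus one new anchor, $Y$).

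4. Add $\rho$ spare anchors, and add an empty option to issues 1 and 2. Make each anchor from step 1 a singleton option of issue 2, and each other anchor a singleton option of issue 1. List each such singleton against the empty option. The lower slot of $u_2$ is also a singleton option of issue 1, and we list it against the empty option too.

5. In every issue, put all voters not yet assigned into one further option.

Within each issue the options are disjoint, and every listed pair is tight. There are $O(T)$ slots, anchors and listed pairs, and $O(\lambda)$ batches. The voters of a slot all have the same type. This gives properties 1 and 2. The number $n_0=O(T)$ of non-spare anchors depends only on $t$ and $\lambda$, and the number of voters is
$$n_0+\rho+8(\alpha_1g+\alpha_2).$$

**Removable sets.** Let $D$ be removable. By step 4, it contains no anchor. For each variable and each of its middle slots, steps 1 and 2 then give
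$$|D\cap\text{upper}|\le|D\cap\text{middle}|\le|D\cap\text{lower}|\le|D\cap\text{upper}|.$$
So $D$ takes the same number $\delta(x)$ of voters from every slot of a variable $x$. By step 3, $\delta$ solves both systems, and by step 4, $\delta(u_2)=0$. Lemma 2 now shows that
$$|D|=8\alpha_1\delta(u_1),\quad\text{and }D\text{ avoids the }8\alpha_2\text{ voters in the slots of the second system.}\tag{2}$$

**Parameters.** If $n<n_0+8U$, we use a simpler referendum instead. It has one issue, consisting of $n$ singletons, each listed against an empty option. Only the empty set is removable, and properties 1 and 2 hold because $n=O(T)$.

Otherwise, write $n-n_0=8\nu+\rho$ with $\nu\ge U$ and $0\le\rho\le7$. We need $\alpha_1g+\alpha_2=\nu$.

- Suppose $\kappa=\mathrm{snd}(n-k)$. Let $\alpha_1$ be the multiple of $\kappa$ in $[U,U+\kappa)$. Choose $g\ge0$ so that $\alpha_2=\nu-\alpha_1g$ lies in $[U,U+\alpha_1)$. By (2), $\kappa$ divides $|D|$, so $|D|\ne n-k$.
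- Suppose $\kappa=k$ and $\nu\ge U+k$. Let $\alpha_1=U$, and choose $g\ge0$ so that $\alpha_2=\nu-Ug$ lies in $[U+k,2U+k)$. By (2), $D$ avoids more than $k$ voters.
- Suppose $\kappa=k$ and $\nu<U+k$. Let $\alpha_1=U$, $g=0$ and $\alpha_2=\nu$. Then $\delta(u_1)=0$, so $D$ is empty.

In each case $\alpha_1$ and $\alpha_2$ lie in the permitted range, and property 3 holds. □

*Proof of Theorem 1(b).* Take $C=(144K^2)^2$ and write $\kappa=\kappa(n,k)$. The hypothesis gives $m\ge C$ and $\kappa\le w^{m/C}$. By part (a), we may assume that $n-k$ is even.

**Case 1: $w\le m/(6K)$.** Let $t$ be the largest number of the form $2^p-1$ with $t+1\le w$. Then $t+1>w/2$, so $B>w/4+1\ge\sqrt w$. Let $\lambda=\lfloor m/(6Kt)\rfloor\ge1$. Then
$$\frac m{12K}\le T\le\frac m{6K}\qquad\text{and}\qquad B^T\ge w^{m/(24K)}\ge\kappa .$$

Lemma 3 gives a referendum with no faithful set of size $k$. It has at most $w$ issues, and its total number of options is at most
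$$2KT+(t-1)K\lambda\le3KT\le m/2\le m-w.$$
There are $m-w$ positions that carry the most common score. We can therefore form disjoint blocks by giving each issue enough of these positions, together with one of the other $w$ positions. Lemma 1 finishes this case.

**Case 2: $w>m/(6K)$.** Large blocks may not exist here, but there are many blocks of size two. Let $j=\min\{w,\lfloor m/2\rfloor\}$, so that $j\ge m/(6K)$. The pairs $\{i,m-j+i\}$ for $i\in[j]$ are disjoint. Each spans more than $m-w$ positions, so its two scores differ. By Lemma 1, it suffices to find a referendum on $n$ voters that has at most $j$ issues, two options per issue, and no faithful set of size $k$.

Let $\lambda=1$, and let $t$ be the largest number of the form $2^p-1$ that is at most $m/(24K^2)$. Then $t\ge m/(72K^2)$ and $B\ge t/2\ge\sqrt m$. Hence $B^T\ge m^{m/(144K^2)}\ge\kappa$.

Write $n=2n'+e$ and $k=2k'+e$ with $e\in\{1,2\}$. Then $0\le k'<n'$. A non-divisor of $n-k$ is also a non-divisor of $n'-k'$, so $\kappa(n',k')\le\kappa$. Apply Lemma 3 to $(n',k')$.

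Replace each of the $n'$ voters $i$ by two *twins* $i^+$ and $i^-$, and add $e$ *referees*. On these $n$ voters define the following issues, whose two options we call $+1$ and $-1$.

- *Balance issues.* Let $\chi_0(i^\pm)=\pm1$. For each type $\tau$, let $\chi_\tau$ be $\chi_0$ with the signs of the twins of type $\tau$ reversed. Create one issue for each of $\chi_0$, $-\chi_0$, $\chi_\tau$ and $-\chi_\tau$. The twins vote according to this function, and the referees vote $+1$.
- *Comparison issues.* Create one issue for each listed pair $(P,Q)$. Both twins of a voter in $P$ vote $+1$, both twins of a voter in $Q$ vote $-1$, and all other twins follow $\chi_0$. The first referee votes $-1$. The second, if there is one, votes $+1$.

There are at most $2KT+2\le4Kt\le m/(6K)\le j$ issues. On each of them the votes sum to $e>0$, so the votes of a faithful set must also have a positive sum.

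Suppose that $S$ is faithful and has size $k$. Let it consist of $e'$ referees and a set $S_0$ of twins. For $\chi=\chi_0$ and for each $\chi=\chi_\tau$, the balance issues give $|\chi(S_0)|<e'$, where $\chi(S_0)$ is the sum of $\chi$ over $S_0$. In particular, $e'\ge1$. Note that $\chi(S_0)$ has the same parity as $|S_0|$.

If $e'=1$, then $\chi(S_0)=0$, so $k$ is odd and $e=1$. If $e'=2$, then $e=2$ and $|S_0|=k-2$ is even, so again $\chi(S_0)=0$. Thus $S$ contains all the referees. Comparing $\chi_0$ with $\chi_\tau$ shows that $S$ omits equally many positive and negative twins of type $\tau$, say $d_\tau$ of each.

Let $D$ be a set of original voters that contains $d_\tau$ voters of each type $\tau$. Then $|D|=n'-k'$. Options are unions of types, so on the comparison issue for $(P,Q)$ the votes of $S$ sum to
$$e-2\big(|P\cap D|-|Q\cap D|\big).$$
This is positive and $e\le2$, so $|P\cap D|\le|Q\cap D|$. Hence $D$ is removable, contradicting Lemma 3. □

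### Predicting a Rule with Integer Scores

We next show that the dependence on $\kappa$ in Theorem 1 cannot be avoided.

**Theorem 2.** *Let $\vec r$ be an integer scoring vector of width $w$, and let $R=r_1-r_m$. If $k\in[n-1]$ and $\kappa(n,k)>(17wR)^{3m}$, then $\mathrm{acc}(f_{\vec r},f_{\vec r})>0$.*

*Proof.* Put $H=(17wR)^m$ and $d=n-k$. By hypothesis $k>H^3$, and $d$ is divisible by every positive integer up to $H^3$. In particular, $d\ge H^3$.

Fix a profile, and number the alternatives $a_1,\dots,a_m$ by non-increasing score. Let $\mu=m-1$. Associate with voter $i$ the vector $v_i\in\mathbb Z^\mu$ whose $j$-th coordinate is $r_{\sigma_i(a_j)}-r_{\sigma_i(a_{j+1})}$. Only $w$ scores differ from the most common one, so $\|v_i\|_1\le\Delta:=2wR$. The vector $g=\sum_iv_i$ is nonnegative.

For each $j$, append $g_j$ copies of the negative unit vector $-\mathbf e_j$. The resulting family sums to zero. Partition it into minimal nonempty zero-sum subfamilies, which we call *parts*. Order a part by the Steinitz lemma for the $\ell_1$ norm. By minimality, its nonempty partial sums are distinct. Its cardinality is thus at most the number of integer points of norm at most $\mu\Delta$, which is at most
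$$2^\mu\binom{\mu\Delta+\mu}{\mu}\le\big(2\mathrm e(\Delta+1)\big)^\mu\le H.$$
So each part contains between 1 and $H$ voters, and the vectors of these voters have a nonnegative sum.

For each $j$ with $g_j>0$, *protect* one part that contains a copy of $-\mathbf e_j$. If we delete the voters of any unprotected parts, all consecutive score gaps remain nonnegative, and the positive gaps remain positive. Hence (1) holds with $\vec s=\vec r$. It remains to delete exactly $d$ voters in this way.

The protected parts contain at most $mH\le H^2$ voters, so the unprotected parts contain at least $n-H^2\ge d+H^2$. This exceeds $H^3$. So for some $h\in[H]$, at least $H$ unprotected parts have exactly $h$ voters. Set $H$ of them aside as a reserve.

Among any $h$ integers, some nonempty subcollection has a sum divisible by $h$. We can therefore gather all but fewer than $h$ of the other unprotected parts into bundles, each having at most $hH$ voters and a size divisible by $h$. Fewer than $H^2$ voters are left over, so the bundles and the reserve together contain at least $d$ voters.

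Delete bundles one at a time, until none remains or the next would take the total above $d$. In either case the shortfall is a multiple of $h$ and is at most $hH$. Make it up from the reserve. □

**Corollary 1.** *Let $f_{\vec r}$ have width $w\ge2$, and let $n\ge2$.*

1. *There is an absolute constant $C'$ such that, if $m\ge C'(1+\log_w\log_2n)$, then $\mathrm{acc}(f_{\vec r})=0$ for every $k\in[n-1]$.*
2. *Fix $\beta\ge1$. Suppose that $\vec r$ is integral, $r_1-r_m\le w^\beta$, and $m$ is sufficiently large. Then the least $n$ for which some $k\in[n-1]$ has $\mathrm{acc}(f_{\vec r})>0$ is $\exp(w^{\Theta(m)})$. For all $n$ sufficiently large in terms of $m$, the fraction of such $k$ is $\exp(-w^{\Theta(m)})$. The implied constants depend only on $\beta$.*

*Proof.* Chebyshev's estimate gives $\mathrm{snd}(n-k)=O(\log n)$, so part 1 follows from Theorem 1.

For part 2, assume $m\ge2C$. By Theorem 1, positive accuracy requires $\kappa(n,k)>w^{m/(2C)}$, and hence requires that $\Lambda(w^{m/(2C)})$ divides $n-k$. Conversely, let $x=(17w^{\beta+1})^{3m}=w^{O(m)}$. By Theorem 2, accuracy is positive whenever $k>x$ and $\Lambda(x)$ divides $n-k$. Chebyshev's estimate now gives both claims. □

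### Predicting a Rule of Width One

Plurality and veto have positive worst-case accuracy whenever $k\ge m(m-1)/2$ (Micha and Shah 2020, Proposition 1). That accuracy is small as soon as a single vote is missing.

**Theorem 3.** *If $f_1$ is plurality or veto, then $\mathrm{acc}(f_1)\le4/m$ for all $n\ge2$ and all $k\in[n-1]$.*

*Proof.* We may assume $m\ge5$. The set of all $m$ positions is a block. By Lemma 1, it suffices to give one issue with at most $m$ options for which a uniformly random set of $k$ voters is faithful with probability at most $4/m$.

Let $x_i$ be the size of option $i$, and let $z_i$ be the number of its voters that the sample omits. We choose sizes whose distinct values are consecutive integers. By chaining tight pairs, faithfulness then implies
$$x_i>x_j\ \Longrightarrow\ z_i\le z_j.\tag{3}$$

If $n<\binom{m-1}2$, write $n=\binom{\ell+1}2+\rho$ with $0\le\rho\le\ell\le m-3$, and use the sizes $0,1,\dots,\ell$ and $\rho$. Then (3) forces $z=0$, so no sample is faithful.

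Otherwise, write $n=\binom{m-1}2+mX+\rho$ with $X\ge0$ and $0\le\rho<m$. Use the sizes $X,X+1,\dots,X+m-2$ and $X+\rho$, among which at most one pair is equal. The probability of a vector $z$ with sum $n-k$ is proportional to $\prod_i\binom{x_i}{z_i}$. Any $z$ that has positive probability and satisfies (3) has all its entries at most $X$.

First consider such a vector $z$ that is not constant. For $\zeta\le\zeta'\le X$, the ratio $\binom x{\zeta'}/\binom x\zeta$ is non-decreasing in $x\ge X$. So exchanging two entries to give the larger entry to the larger option cannot lower the probability. By (3), every rearrangement of $z$ is therefore at least as likely as $z$. There are at least $m$ distinct rearrangements, and at most two of them satisfy (3). Summing over rearrangement classes, the non-constant vectors satisfying (3) have total probability at most $2/m$.

There is at most one constant vector $z=(\zeta,\dots,\zeta)$ of positive probability, and it has $1\le\zeta\le X$. If $x_i>x_j$, then replacing $z$ by $z+\mathbf e_i-\mathbf e_j$ multiplies its probability by
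$$\frac{x_i-\zeta}{\zeta+1}\cdot\frac{\zeta}{x_j-\zeta+1}\ge\frac12 .$$
There are at least $\binom m2-1\ge m$ such pairs, and they give distinct vectors. So the constant vector also has probability at most $2/m$. □

## 4 Discussion

Parity is the first of many obstructions to prediction. A rule of width $w\ge2$ can force the number of omitted votes to be divisible by any prescribed integer up to $w^{\Omega(m)}$. For integer scores, Theorem 2 shows that a sufficiently large sample and a sufficiently divisible $n-k$ overcome all obstructions, although the resulting accuracy may be tiny.

Several gaps remain. Our constant $C$ is large, so Theorem 1 does not settle even values of $n-k$ when there are only a few alternatives. The two thresholds match only for integer scores whose range is polynomial in $w$. For the harmonic rule, clearing denominators places the transition between $\kappa=m^{\Omega(m)}$ and $\kappa=\exp(O(m^2))$, and for scores that cannot be rescaled to integers we have no converse. It would also be interesting to find the corresponding thresholds when only the winner must be predicted, or when the predictor need not be a scoring rule.
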